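\documentclass[10pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{standing}[theorem]{Assumption}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tP}{{\tilde{\mathbb{P}}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ps}{\pi^\star}
\newcommand{\pd}{\pi^\star_\delta}
\newcommand{\hp}{\hat p}

\begin{document}

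\title[Wasserstein sensitivities of portfolios and prices]{A short proof of the Wasserstein sensitivity formulae for portfolios and marginal utility prices in one period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ob\l\'oj and Wiesel studied a risk averse agent who, in a one period market, guards against all models in a small $p$-Wasserstein ball. They expanded the agent's value, portfolio and Davis price to first order in the radius. We give a short, self-contained proof of these expansions, under smoothness and growth conditions and for all $p\in(1,\infty]$ at once. A saddle point provides equations for the portfolio and the price, Young's inequality locates the adverse model, and one linearisation finishes the argument. Three of the original statements need amending, as we show by counterexamples. For an agent who trades, the price formula is unchanged but requires one more growth condition. With several assets, one term of the portfolio formula has to be corrected. For an agent who does not trade, the price formula has to allow for hedging.
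\end{abstract}

\maketitle

\section{Introduction}

An agent who maximises expected utility gets three things out of a market model $\P$: a value, a portfolio $\ps$ and, following \citet{Davis}, a marginal price $\hp$ for an option. Since $\P$ is never known exactly, it matters how these respond to a small error in the model. \citet{OW}, henceforth OW, answered this question in one period. Their agent applies the max-min criterion of \citet{GS} to a Wasserstein ball of radius $\delta$ around $\P$, and their main results are the derivatives of the three quantities at $\delta=0$. The last of these, the sensitivity of the price, builds on the other two.

The proof in OW invokes two general sensitivity theorems of \citet{BDOW} and repeats their arguments for $p=\infty$. It then establishes convergence of optimisers as the option position vanishes, argues that the adverse model is unique, and proves an envelope theorem, again in two cases. We show that these steps can be avoided.

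Our argument treats the option as one more asset. At a marginal price the agent holds none of it, so the minimax theorem supplies one adverse model under which the portfolio and the price both satisfy their classical first order conditions. Write this model as the law of $Y_\delta=X-\delta Z_\delta$, where $X$ is the baseline price increment. For an interior portfolio $\pd$, utility $u$ and payoff $g$, the conditions read
\begin{equation}\label{eq:system}
\E\big[u'(\ip{Y_\delta}{\pd})\,Y_\delta\big]=0,\qquad
\E\big[u'(\ip{Y_\delta}{\pd})\,(g(Y_\delta)-\hp(\delta))\big]=0 .
\end{equation}
When $\ps\ne0$, Young's inequality forces $Z_\delta$ to converge to an explicit limit $T$, whichever adverse model was chosen. Linearising \eqref{eq:system} then gives both sensitivities. Apart from standard measure theory and convexity, the only outside result used is the minimax theorem.

We obtain the value formula, and the portfolio formula for one asset, as stated in OW and under their assumptions. Three other statements are false as printed, and we prove amended versions.
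\begin{enumerate}[(i)]
\item The price formula for $\ps\neq0$ is right, but the hypotheses of OW place no bound on $\nabla g$, and without a further condition the derivative need not exist. We add a growth condition, Assumption \ref{D}. It is automatic if the state space is compact, or if $p<\infty$ and $\nabla g$ is bounded.
\item With two or more assets, the portfolio formula contains a transposed matrix. We prove the corrected formula under the original assumptions.
\item For $\ps=0$, the price formula overlooks that the buyer of the option can hedge it. We prove the corrected formula, with a mild extra integrability requirement when $p=\infty$.
\end{enumerate}
All references to OW, including these corrections, concern the arXiv version.

Section \ref{sec:base} fixes the baseline setting and section \ref{sec:lit} describes earlier work. The formulae are collected in section \ref{sec:main} and the counterexamples in section \ref{sec:ex}. Precise statements and proofs follow, for investment in section \ref{sec:eum} and for pricing in section \ref{sec:price}.

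\section{The baseline investment and pricing problems}\label{sec:base}

The discounted price increment $X$ of $d$ assets takes values in $\cS\subseteq\R^d$ and has law $\P$. Strategies lie in $\cA\subseteq\R^d$ and the option pays $g(X)$. We fix $p\in(1,\infty]$, with conjugate exponent $q\in[1,\infty)$, and keep the setting of OW throughout.

\begin{standing}[Standing assumption]
The sets $\cS$ and $\cA$ are closed and convex, and $X$ lies a.s.\ in the interior of $\cS$. If $p<\infty$, then $\E|X|^p<\infty$. For every $\pi\ne0$ we have $\P(\ip X\pi>0)>0$. The utility $u$ is $C^1$, strictly increasing, strictly concave and bounded above on an open interval $\cD$, which contains an $\varepsilon_0$-neighbourhood of $\{\ip x\pi:x\in\cS,\ \pi\in\cA\}$ for some $\varepsilon_0>0$. If $\cD\neq\R$, then $g$ is bounded. Finally, $J(\pi):=\E[u(\ip X\pi)]$ is not identically $-\infty$ on $\cA$.
\end{standing}

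\subsection{Optimal investment}
The function $J$ is upper semicontinuous by Fatou's lemma, and strictly concave where it is finite. If $|\pi_n|\to\infty$ in $\cA$ and $\pi_n/|\pi_n|\to h$, then $u(\ip X{\pi_n})\to-\infty$ on the non-null event $\{\ip Xh<0\}$, so $J(\pi_n)\to-\infty$. Hence $J$ has compact superlevel sets and a unique maximiser $\ps$, to which every maximising sequence converges. We write $\xi=\ip X{\ps}$.

Difference quotients of a concave function are monotone. So, under any model, if $t\mapsto\E[u(\eta+t\chi)]$ is finite for small $t\ge0$, monotone convergence gives
\begin{equation}\label{eq:diff}
\frac{d}{dt}\Big|_{t=0+}\E[u(\eta+t\chi)]=\E[u'(\eta)\chi]\in(-\infty,\infty].
\end{equation}
If it is finite for all small $|t|$, then $u'(\eta)\chi$ is integrable and the derivative is two-sided.

\subsection{Marginal utility price}
The price of \citet{Davis} is $\hp=\E_{\Q_u}[g(X)]$, where $d\Q_u/d\P=u'(\xi)/\E[u'(\xi)]$. This is the case $\delta=0$ of Theorem \ref{thm:rep} below.

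\section{Earlier work on small model misspecification}\label{sec:lit}

The closest works are OW and \citet{BDOW}. Lemma \ref{lem:lin} is the linearisation argument of the latter paper, and the use of equality in H\"older's inequality to identify the adverse direction also comes from there. Their analysis of linear constraints contains the expression in \eqref{eq:notrade} for $\cK=\R^d$; see also \citet{ST} on martingale constraints. More recently, \citet{Sauldubois} obtained higher order expansions, and \citet{LSS} treated two-stage problems with nonsmooth costs, including $p=\infty$. These papers do not concern marginal utility prices, and we know of no other proof of the price sensitivity.

On the financial side, defining a marginal price by zero demand follows \citet{HKS}. Reducing a robust problem to a classical one under a least favourable model is standard, see \citet{SW}, and intervals of no-trade prices go back to \citet{DW}. For relative entropy balls in a finite market, \citet{Aboussalah} describes such prices by a saddle point argument. What we contribute is the combination of these ideas into a short proof, together with the three amendments.

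\section{The robust problem: summary of the main results}\label{sec:main}

\subsection{Wasserstein balls}
Let $B_\delta$ be the set of laws on $\cS$ within $p$-Wasserstein distance $\delta$ of $\P$, for the Euclidean norm. It consists of the second marginals of those laws on $\cS\times\cS$ which have first marginal $\P$ and under which $|x-y|$ has $L^p$-norm at most $\delta$. These couplings form a convex, tight and weakly closed set, so $B_\delta$ is convex and weakly compact. We let our probability space carry a uniform variable independent of $X$. Then $B_\delta$ is exactly the set of laws of $X-\delta Z$ with $Z$ in
\[
\cZ_\delta=\{Z:\ \|Z\|_p\le1,\ X-\delta Z\in\cS\text{ a.s.}\}.
\]
We write $\E_\tP$ for expectation when $X$ is given the law $\tP$.

\subsection{Robust investment}
Put
\[
J_\delta(\pi)=\inf_{\tP\in B_\delta}\E_\tP[u(\ip X\pi)],\qquad V(\delta)=\sup_{\pi\in\cA}J_\delta(\pi).
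\]
As $J_\delta$ is upper semicontinuous and $J_\delta\le J$, it has a maximiser. We let $\pd$ be any one. The \emph{least favourable models} form the set
\[
\cM_\delta=\Big\{\tP\in B_\delta:\ \sup_{\pi\in\cA}\E_\tP[u(\ip X\pi)]=V(\delta)\Big\}.
\]
For $\tP\in\cM_\delta$ we have $V(\delta)=J_\delta(\pd)\le\E_\tP[u(\ip X\pd)]\le V(\delta)$. Thus $\pd$ is optimal under $\tP$, and $\tP$ attains $J_\delta(\pd)$.

Under a growth condition on $u'$, Theorem \ref{thm:value} gives
\begin{equation}\label{eq:value}
V'(0)=-|\ps|\,\|u'(\xi)\|_q .
\end{equation}
If, in addition, $\ps$ is interior and non-zero, $u''$ satisfies a growth condition and the Hessian $H=\E[XX^\top u''(\xi)]$ of $J$ is negative definite, Theorem \ref{thm:pi} shows that $\pd$ has derivative
\begin{equation}\label{eq:pi}
\dot\pi=H^{-1}\,\E\big[u'(\xi)\,T+u''(\xi)\ip T{\ps}X\big],
\qquad\text{where}\quad
T=\frac{\ps}{|\ps|}\left(\frac{u'(\xi)}{\|u'(\xi)\|_q}\right)^{q-1}.
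\end{equation}

\subsection{Robust marginal utility price}
Buying $\theta$ options at price $c$ leads to the value
\[
V(\delta,\theta,c)=\sup_{\pi\in\cA}\inf_{\tP\in B_\delta}\E_\tP\big[u\big(\ip X\pi+\theta(g(X)-c)\big)\big],
\]
which is defined for small $|\theta|$ and concave in $\theta$.

\begin{definition}
A number $c$ is a \emph{robust marginal price} at level $\delta$ if $\theta=0$ maximises $V(\delta,\cdot,c)$.
\end{definition}

OW use the variable $\varepsilon=\theta c$ and require the derivative at zero to exist and vanish. By concavity, every price in their sense is a price in ours. We neither need nor claim uniqueness, since the expansion below holds for every choice of prices.

Under the conditions for \eqref{eq:pi}, together with growth conditions involving $g\in C^1$ and $\nabla g$, Theorem \ref{thm:price} gives the formula of OW,
\begin{equation}\label{eq:price}
\hp'(0)=\E_{\Q_u}\Big[R_u(\xi)\big(\ip T\ps-\ip X{\dot\pi}\big)\big(g(X)-\hp\big)-\ip{\nabla g(X)}T\Big],\qquad R_u=-\frac{u''}{u'} .
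\end{equation}
Suppose instead that $\ps=0$. Let $\cC$ be the closed cone generated by $\cA$, and let $\cK=\{h\in\cC:\ip h{\E X}=0\}$. For integrable $X$, and under growth conditions on $g$ and $\nabla g$, Theorem \ref{thm:notrade} shows that the lowest price $\underline p(\delta)$ satisfies
\begin{equation}\label{eq:notrade}
\underline p'(0)=-\min_{h\in\cK}\|\nabla g(X)+h\|_q .
\end{equation}

\section{Examples}\label{sec:ex}

Each example satisfies the hypotheses of the statement it refutes. None is used in the proofs.

\subsection{A replicable option}
For $\ps=0$, Theorem 7.9(i) of OW gives the derivative $-\|\nabla g(X)\|_q$. Take $\cS=[-2,2]$, $\cA=\R$, $\P$ uniform on $\{-1,1\}$, $u(w)=-e^{-w}$ and $g(x)=2+x$. Then $\ps=0$. Absorbing $\theta$ into $\pi$ and using Jensen's inequality under $\P$, we find $V(\delta,\theta,c)=u(\theta(2-c))$. So the price is $2$ for every $\delta$, and its derivative is $0$ rather than $-1$.

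In general, the printed formula agrees with \eqref{eq:notrade} exactly when $h=0$ is a minimiser. This is so, for instance, if $\cA=[0,1]$ and $\E X<0$.

\subsection{Two assets}
Theorem 6.4 of OW replaces the expectation in \eqref{eq:pi} by its projection on $\ps$. This makes no difference when $d=1$. Now take $p=\infty$, $\cS=[-3,3]^2$, $\cA=[-\frac1{10},\frac1{10}]^2$ and $X=m+(\eta_1,2\eta_2)$, where $m=(\frac1{20},\frac1{20})$ and $\eta_1,\eta_2$ are independent fair signs. Let $u$ be a $C^2$ utility equal to $-(1-w)^2/2$ for $w\le3/4$. Then $\ps=\E[XX^\top]^{-1}m$ is interior and a positive multiple of $(4,1)$, while
\[
H\dot\pi=\E[u'(\xi)]\,\ps/|\ps|-|\ps|\,m
\]
is not parallel to $\ps$. One can confirm this value of $\dot\pi$ by the implicit function theorem, since here $J_\delta(\pi)=\E[u(\ip X\pi-\delta|\pi|)]$ for small $\delta$.

\subsection{A bounded payoff with steep slopes}\label{sec:steep}
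Take any $p$, $\cS=\cA=\R$, $u(w)=-\log(1+e^{-w})$ and $\P(X=n)=ae^{-n^2}(1+e^n)$ for $n\in\mathbb Z$, with $a$ normalising. Then $\ps=1$, and all hypotheses of OW, Theorem 7.9(ii), hold for every bounded smooth $g$.

Let $Y_\delta$ be as in Lemma \ref{lem:dir}; it does not depend on $g$. Let $t_n>0$ be the value of $T$ on $\{X=n\}$. By that lemma, for each $n\ge1$ we can choose $\delta_n\le e^{-n^3}$ so small that $\ps_{\delta_n}\le2$ and
\[
I_n:=[n-2\delta_nt_n,\ n-\delta_nt_n/2]\subset(n-\tfrac12,n),\qquad \P(Y_{\delta_n}\in I_n\mid X=n)\ge\tfrac12 .
\]
Choose a smooth $g:\R\to[1,2]$ which equals $1$ near every integer and $2$ on every $I_n$. Then $\hp=1$ and the right side of \eqref{eq:price} is zero. But $0<u'\le1$, so the price \eqref{eq:rep} given by $Y_{\delta_n}$ satisfies
\[
\hp(\delta_n)-1\ge\tfrac12\P(X=n)\,u'(2n)\ge\tfrac a2e^{-n^2-n}.
\]
Hence $(\hp(\delta_n)-\hp)/\delta_n\to\infty$. By Theorem \ref{thm:rep}, a price in the sense of OW, if it exists, equals this one.

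\section{Robust expected utility maximisation}\label{sec:eum}

We fix $r,\rho>0$, which may be as small as is convenient, and put $U=\{\pi\in\cA:|\pi-\ps|\le r\}$. One piece of terminology lets us handle all $p$ together. A continuous function $f$ on $\cS$ is \emph{moderate} if
\[
|f(x)|\le \mathrm{const}\,(1+|x|^p)\quad(p<\infty),\qquad
\E\Big[\sup_{y\in\cS,\ |y-X|\le\rho}|f(y)|\Big]<\infty\quad(p=\infty).
\]
It is \emph{strictly moderate} if, for $p<\infty$, the exponent can be taken below $p$. For $p=\infty$ the two notions coincide. We use two immediate consequences.
\begin{enumerate}[(M1)]
\item If $f$ is moderate, $Y_n\in\cS$ and $\rho\ge\|Y_n-X\|_p\to0$, then $(f(Y_n))_n$ is uniformly integrable.
\item If $f$ is strictly moderate and $\delta\le\rho$, then $f$ is uniformly integrable over $B_\delta$. So $\tP\mapsto\E_\tP[f(X)]$ is finite and weakly continuous on $B_\delta$.
\end{enumerate}

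\subsection{Sensitivity of the value}

Call $\phi:\cS\times U\to\R$ a \emph{test function} if $\nabla_x\phi$ exists and is jointly continuous, and $\sup_{\pi\in U}|\nabla_x\phi(\cdot,\pi)|^q$ is moderate. We write $N_\phi=\nabla_x\phi(X,\ps)\in L^q$.

\begin{lemma}\label{lem:lin}
Let $\phi$ be a test function, and let $\pi_\delta\to\ps$ in $U$ as $\delta\downarrow0$, with $\phi(X,\pi_\delta)$ integrable. Then
\begin{align}
\E[\phi(X-\delta Z,\pi_\delta)]&=\E[\phi(X,\pi_\delta)]-\delta\,\E\ip{N_\phi}Z+o(\delta)\quad\text{uniformly in }Z\in\cZ_\delta,\label{eq:lin}\\
\inf_{\tP\in B_\delta}\E_\tP[\phi(X,\pi_\delta)]&=\E[\phi(X,\pi_\delta)]-\delta\|N_\phi\|_q+o(\delta).\label{eq:inf}
\end{align}
\end{lemma}

\begin{proof}
Integrate $\nabla_x\phi$ along the segment from $X$ to $X-\delta Z$, which lies in $\cS$. By H\"older's inequality, the error in \eqref{eq:lin} is at most
\[
\delta\sup_{Z'\in\cZ_\delta}\|\nabla_x\phi(X-\delta Z',\pi_\delta)-N_\phi\|_q .
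\]
Along any $\delta_n\to0$ and $Z'_n\in\cZ_{\delta_n}$, the variable inside the norm tends to zero in probability, and its $q$-th power is uniformly integrable by (M1). So the supremum tends to zero.

For \eqref{eq:inf}, note that $\E\ip{N_\phi}Z\le\|N_\phi\|_q$, with equality for some $Z^\star$ with $\|Z^\star\|_p\le1$. The variables $Z^\star\mathbf 1_{\{X-\delta Z^\star\in\cS\}}$ belong to $\cZ_\delta$. They attain the bound in the limit, because $X$ is a.s.\ interior to $\cS$.
\end{proof}

\begin{assumption}\label{A}
The function $\sup_{\pi\in U}u'(\ip x\pi)^q$ is moderate.
\end{assumption}

This follows from OW, Assumption 6.1(i). It makes $u(\ip x\pi)$ a test function.

\begin{theorem}\label{thm:value}
Under Assumption \ref{A}, $\pd\to\ps$ and $V(\delta)=V(0)-\delta|\ps|\,\|u'(\xi)\|_q+o(\delta)$ as $\delta\downarrow0$.
\end{theorem}

\begin{proof}
Put $\Upsilon=|\ps|\,\|u'(\xi)\|_q$. By \eqref{eq:inf} with $\pi_\delta=\ps$,
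\[
J(\pd)\ge V(\delta)\ge J_\delta(\ps)=V(0)-\delta\Upsilon+o(\delta).
\]
So $(\pd)$ is a maximising family for $J$, and $\pd\to\ps$. Now \eqref{eq:inf} with $\pi_\delta=\pd$ gives
\[
V(\delta)=J(\pd)-\delta\Upsilon+o(\delta)\le V(0)-\delta\Upsilon+o(\delta).\qedhere
\]
\end{proof}

\subsection{Least favourable models}

We use the minimax theorem in the following form \citep{Fan}. Let $B$ be a compact convex subset of a Hausdorff locally convex space, and let $C$ be a convex set. If $L:B\times C\to\R$ is affine and continuous in its first variable and concave in its second, then $\min_B\sup_CL=\sup_C\min_BL$.

\begin{lemma}\label{lem:saddle}
Let $0\le\delta\le\rho$ and $|\pd-\ps|<r$. Let $G$ be continuous, and bounded if $\cD\ne\R$. Suppose that, for some small $k>0$, the function $u(\ip x\pi+\theta G(x))$ is strictly moderate whenever $\pi\in U$ and $|\theta|\le k$. Then $\cM_\delta\neq\emptyset$, and the supergradients at $0$ of
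\[
w(\theta)=\sup_{\pi\in\cA}\inf_{\tP\in B_\delta}\E_\tP[u(\ip X\pi+\theta G(X))]
\]
are exactly the numbers $\E_\tP[u'(\ip X\pd)G(X)]$ with $\tP\in\cM_\delta$.
\end{lemma}

\begin{proof}
Let $s$ be a supergradient, and put $L(\tP,\pi,\theta)=\E_\tP[u(\ip X\pi+\theta G(X))]-s\theta$. Then $\inf_\tP L\le w(\theta)-s\theta\le V(\delta)$. By (M2) and the minimax theorem, there is $\tP\in B_\delta$ with
\[
L(\tP,\pi,\theta)\le V(\delta)\le L(\tP,\pd,0)\qquad\text{for all }\pi\in U,\ |\theta|\le k .
\]
So $(\pd,0)$ is a local maximum, and hence a global one, of the concave function $L(\tP,\cdot,\cdot)$ on $\cA\times[-k,k]$. Taking $\theta=0$ shows that $\tP\in\cM_\delta$. Differentiating in $\theta$ by \eqref{eq:diff} gives $s=\E_\tP[u'(\ip X\pd)G(X)]$. The choice $G=0$, $s=0$ shows that $\cM_\delta\ne\emptyset$.

Conversely, let $\tP\in\cM_\delta$ and $\eta=\ip X\pd$. As $\pd$ is optimal under $\tP$, \eqref{eq:diff} gives $\E_\tP[u'(\eta)\ip X{\pi-\pd}]\le0$ for all $\pi\in\cA$. Bounding $u$ by its tangent at $\eta$, we get
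\[
\E_\tP[u(\ip X\pi+\theta G(X))]\le V(\delta)+\theta\,\E_\tP[u'(\eta)G(X)] .
\]
The same bound therefore holds for $w(\theta)$.
\end{proof}

The next lemma shows that all least favourable models agree to first order.

\begin{lemma}\label{lem:dir}
Let Assumption \ref{A} hold and $\ps\ne0$. For small $\delta>0$, let $Y_\delta=X-\delta Z_\delta$, with $Z_\delta\in\cZ_\delta$, have its law in $\cM_\delta$. Then $Z_\delta\to T$ in probability, where $T$ is given in \eqref{eq:pi}. Moreover, for every test function $\phi$ with $\phi(X,\pd)$ integrable,
\begin{equation}\label{eq:key}
\E[\phi(Y_\delta,\pd)]=\E[\phi(X,\pd)]-\delta\,\E\ip{N_\phi}T+o(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=\ps u'(\xi)/\|\ps u'(\xi)\|_q$, so that $\zeta\neq0$ and $T=|\zeta|^{q-2}\zeta$. The law of $Y_\delta$ attains $J_\delta(\pd)$. Comparing \eqref{eq:lin} with \eqref{eq:inf} for $u(\ip x\pi)$ therefore gives $\E\ip\zeta{Z_\delta}\to1$. Consider the gap in Young's inequality,
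\[
D(z)=\frac{|z|^p}p+\frac{|\zeta|^q}q-\ip\zeta z,
\]
which for $p=\infty$ is read as $|\zeta|-\ip\zeta z$ on $\{|z|\le1\}$. It is non-negative and continuous, has compact sublevel sets, and vanishes only at $z=T$. Also $\E[D(Z_\delta)]\le1-\E\ip\zeta{Z_\delta}\to0$. So every sequence $\delta_n\to0$ has a subsequence along which $D(Z_{\delta_n})\to0$ a.s., and then $Z_{\delta_n}\to T$ a.s. This proves the first claim.

For any event $F$, we have $\E[|\ip{N_\phi}{Z_\delta}|\mathbf 1_F]\le\|N_\phi\mathbf 1_F\|_q$. Since $q<\infty$, the variables $\ip{N_\phi}{Z_\delta}$ are uniformly integrable. Hence $\E\ip{N_\phi}{Z_\delta}\to\E\ip{N_\phi}T$, and \eqref{eq:key} follows from \eqref{eq:lin}.
\end{proof}

\subsection{Sensitivity of the optimal strategy}

\begin{assumption}\label{B}
The strategy $\ps$ is non-zero and interior to $\cA$, and $u$ is $C^2$. Further:
\begin{enumerate}[(i)]
\item $\sup_{\pi\in U}(|x|\,|u''(\ip x\pi)|)^q$ is moderate, and $u(\ip x\pi)$ is strictly moderate for each $\pi\in U$;
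\item $J$ is twice differentiable at $\ps$, with negative definite Hessian $H=\E[XX^\top u''(\xi)]$.
\end{enumerate}
\end{assumption}

This follows from the hypotheses of OW, Theorem 6.4. Item (ii) is their Assumption 6.3(ii), which identifies $H$ as the Hessian of $J$; for $p<\infty$ the differentiability is automatic, by dominated convergence. The first half of (i) is contained in their Assumption 6.3(i). The second half follows by integrating their bound on $u'$ along segments, using for $p=\infty$ that $J$ is finite near $\ps$.

\begin{theorem}\label{thm:pi}
Under Assumptions \ref{A} and \ref{B}, $\pd=\ps+\delta\dot\pi+o(\delta)$ as $\delta\downarrow0$, with $\dot\pi$ given by \eqref{eq:pi}.
\end{theorem}

\begin{proof}
For small $\delta$, the strategy $\pd$ is interior to $U$ by Theorem \ref{thm:value}, and Lemma \ref{lem:saddle} with $G=0$ provides a least favourable model. Represent it by $Y_\delta$ as in Lemma \ref{lem:dir}. Since $\pd$ is optimal under this model, \eqref{eq:diff} gives the first equation in \eqref{eq:system}.

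Each $\phi_i(x,\pi)=x_iu'(\ip x\pi)$ is a test function, with $\nabla_x\phi_i=u'e_i+x_iu''\pi$, where $e_i$ is the $i$-th unit vector. By \eqref{eq:diff}, $\E[\phi_i(X,\pi)]=\partial_iJ(\pi)$ near $\ps$. So \eqref{eq:key} turns that equation into
\[
\nabla J(\pd)=\delta\,\E\big[u'(\xi)\,T+u''(\xi)\ip T\ps X\big]+o(\delta).
\]
The left side equals $H(\pd-\ps)+o(|\pd-\ps|)$. As $H$ is invertible, we first get $\pd-\ps=O(\delta)$ and then the claim.
\end{proof}

\section{Robust marginal utility pricing}\label{sec:price}

\subsection{Existence and representation}

\begin{assumption}\label{C}
The payoff $g$ is continuous. For some $k>0$, the function $u(m+\ip x\pi+\theta g(x))$ is strictly moderate whenever $\pi\in U$ and $|m|,|\theta|\le k$.
\end{assumption}

For $p<\infty$ this follows from OW, Assumption 7.2, used for two different prices. Indeed, that assumption gives the property on two segments crossing at $(m,\theta)=(0,0)$, and the property passes to their convex hull because $u$ is concave and bounded above. For $p=\infty$ the same argument applies, after integrating their bound on the $\varepsilon$-derivative, provided $u(\ip x\pi)$ is moderate for $\pi\in U$. This proviso is part of Assumption \ref{B}, so it is an extra requirement only when we do not assume \ref{B}.

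\begin{theorem}\label{thm:rep}
Let Assumption \ref{C} hold, $0\le\delta\le\rho$ and $|\pd-\ps|<r$. Then robust marginal prices exist, and they are exactly the numbers
\begin{equation}\label{eq:rep}
\frac{\E_\tP[u'(\ip X\pd)\,g(X)]}{\E_\tP[u'(\ip X\pd)]},\qquad\tP\in\cM_\delta .
\end{equation}
If $V(\delta,\cdot,c)$ has derivative zero at $0$, then $c$ is the only price. If $\cM_\delta$ is a singleton, then $V(\delta,\cdot,c)$ is differentiable at $0$ for every $c$.
\end{theorem}

\begin{proof}
Both expectations are finite by \eqref{eq:diff}. By Lemma \ref{lem:saddle} with $G=g-c$, the supergradients of $V(\delta,\cdot,c)$ at $0$ are the numbers $\E_\tP[u'(\ip X\pd)(g(X)-c)]$ with $\tP\in\cM_\delta$. Now $c$ is a price if and only if one of these is zero, and the function is differentiable at $0$ if and only if they all coincide.
\end{proof}

\subsection{Sensitivity of the price}

The following is the condition that we add to those of OW.

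\begin{assumption}\label{D}
The payoff $g$ is $C^1$. With $u'$ and $u''$ evaluated at $\ip x\pi$, the functions
\[
\sup_{\pi\in U}\big(|u''g(x)|+u'|\nabla g(x)|\big)^q\qquad\text{and}\qquad\sup_{\pi\in U}|x|\,|u''g(x)|
\]
are moderate.
\end{assumption}

Given Assumptions \ref{A} and \ref{B}, it holds for every $C^1$ payoff if $\cS$ is compact, or if $p=\infty$ and $X$ is bounded. It also holds if $\nabla g$ is bounded and either $p<\infty$ or $g$ is bounded.

\begin{theorem}\label{thm:price}
Let Assumptions \ref{A}--\ref{D} hold. Then robust marginal prices exist for all small $\delta$. Every choice $\hp(\delta)$ of such prices satisfies $\hp(\delta)=\hp+\delta\,\hp'(0)+o(\delta)$ as $\delta\downarrow0$, with $\hp'(0)$ given by \eqref{eq:price}.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:value} and \ref{thm:rep}, prices exist for small $\delta$, and $\hp(\delta)$ satisfies the second equation in \eqref{eq:system} for some $Y_\delta$ as in Lemma \ref{lem:dir}. With $\phi(x,\pi)=u'(\ip x\pi)(g(x)-\hp)$, that equation reads
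\begin{equation}\label{eq:exact}
(\hp(\delta)-\hp)\,\E[u'(\ip{Y_\delta}\pd)]=\E[\phi(Y_\delta,\pd)].
\end{equation}
The expectation on the left tends to $\E[u'(\xi)]$, by Assumption \ref{A} and (M1). For the right side, note that
\[
\nabla_x\phi=u''\,(g-\hp)\,\pi+u'\,\nabla g,\qquad\nabla_\pi\phi=u''\,(g-\hp)\,x,
\]
and that $|u''|\le\mathrm{const}+|x||u''|$ on $\cS\times U$ by continuity. So Assumptions \ref{B} and \ref{D} show that $\phi$ is a test function and that $\sup_{U}|\nabla_\pi\phi(X,\cdot)|$ is integrable. As $\E[\phi(X,\ps)]=0$, dominated convergence and Theorem \ref{thm:pi} give
\[
\E[\phi(X,\pd)]=\delta\,\E\big[u''(\xi)(g(X)-\hp)\ip X{\dot\pi}\big]+o(\delta).
\]
By \eqref{eq:key}, the right side of \eqref{eq:exact} therefore equals $\delta\,\E[\Delta]+o(\delta)$, where
\[
\Delta=u''(\xi)(g(X)-\hp)\big(\ip X{\dot\pi}-\ip T\ps\big)-u'(\xi)\ip{\nabla g(X)}T .
\]
Finally, $\E[\Delta]/\E[u'(\xi)]$ is the right side of \eqref{eq:price}.
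\end{proof}

\begin{remark}
Assumption \ref{D} serves only to exchange a limit and an expectation. Assume just \ref{A}--\ref{C} and $g\in C^1$, as OW do. Then \eqref{eq:exact} still holds, and
\[
\Delta_\delta=\delta^{-1}\big(\phi(Y_\delta,\pd)-\phi(X,\ps)\big)\to\Delta
\]
in probability, by the chain rule, Lemma \ref{lem:dir} and Theorem \ref{thm:pi}. So whenever the right side of \eqref{eq:price} is defined and finite, the formula holds \emph{if and only if} $\E[\Delta_\delta]\to\E[\Delta]$. This exchange is made implicitly in the last step of the proof in OW, and section \ref{sec:steep} shows that it can fail.
\end{remark}

\subsection{The agent who does not trade}

\begin{theorem}\label{thm:notrade}
Suppose that $\ps=0$, $\E|X|<\infty$ and Assumption \ref{C} holds. Let $g$ be $C^1$ with $|\nabla g|^q$ moderate. Then for $\delta\le\rho$ there is a lowest robust marginal price $\underline p(\delta)$, and its right derivative at $0$ is given by \eqref{eq:notrade}.
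\end{theorem}

\begin{proof}
\emph{Step 1.} Since $J_\delta\le J\le u(0)=J_\delta(0)$, we may take $\pd=0$. By \eqref{eq:diff} and Jensen's inequality, a model $\tP\in B_\delta$ lies in $\cM_\delta$ exactly when $\ip h{\E_\tP X}\le0$ for all $h\in\cC$. In particular, $\P$ has this property. By Theorem \ref{thm:rep}, the prices are the numbers $\E_\tP[g(X)]$ with $\tP\in\cM_\delta$.

The coordinate functions are strictly moderate. So is $g$, because $ku'(0)|g|\le u(0)-\min_\pm u(\pm kg)$. By (M2) and the minimax theorem,
\[
\underline p(\delta)=\min_{\tP\in B_\delta}\sup_{h\in\cC}\E_\tP[g(X)+\ip hX]=\sup_{h\in\cC}\min_{\tP\in B_\delta}\E_\tP[g(X)+\ip hX].
\]
For $\delta>0$, put $\Phi_\delta(h)=\delta^{-1}\max_{\tP\in B_\delta}(\E-\E_\tP)[g(X)+\ip hX]\ge0$. As $\hp=\E[g(X)]$, we obtain
\begin{equation}\label{eq:pen}
\frac{\hp-\underline p(\delta)}\delta=\inf_{h\in\cC}\Big(\Phi_\delta(h)+\frac{|\ip h{\E X}|}\delta\Big).
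\end{equation}

\emph{Step 2.} The functions $\Phi_\delta$ are convex and $1$-Lipschitz. By \eqref{eq:inf} they converge to $\Phi(h)=\|\nabla g(X)+h\|_q$ pointwise, and hence locally uniformly. Taking $h\in\cK$ shows that the upper limit of \eqref{eq:pen} is at most $\min_\cK\Phi$.

For the lower limit, choose $R$ with $\Phi>\Phi(0)+1$ on $\{|h|=R\}$. For small $\delta$ we have $\Phi_\delta>\Phi_\delta(0)$ on this sphere, and by convexity also outside it. So the infimum in \eqref{eq:pen} is attained at some $h_\delta$ with $|h_\delta|\le R$ and $|\ip{h_\delta}{\E X}|\le\delta\,\Phi_\delta(0)\to0$. Every limit point of $(h_\delta)$ thus lies in $\cK$, and the lower limit is at least $\min_\cK\Phi$.
\end{proof}

\end{document}
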